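# A Dichotomy for the Dijkstra Policy Class in Stochastic Shortest Path Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that plans with Dijkstra's algorithm can execute only the policies that some choice of edge weights induces. This class is known to contain an optimal policy of the stochastic problem when certain reduced costs are nonnegative, but testing that condition requires the optimal value function. We ask which actuators make the class lossless on every map and for every cost field. When the intended move is more likely than not, the answer is exactly those whose actuation matrix has an inverse with no positive off-diagonal entry. For every other such actuator, the class can lose a factor exponential in the number $n$ of states, and its best cost is NP-hard to approximate within $2^{n^{1-\delta}}$. Uniform and Laplace heading errors are lossless, while von Mises errors and lateral slip are not. For lateral slip $\varepsilon<1/3$ on grids with cost ratio $\kappa$, the worst loss is $\max\{1,\varepsilon^2\kappa\}$ up to a factor $(1-2\varepsilon)^{-2}$, and finding the best member remains NP-hard.

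## I. Introduction

Mobile robots are usually routed by shortest path search on a map, although their moves do not always go as commanded. The uncertainty is absorbed into the edge weights, which are tuned by hand or learned. This works only if some weights produce a good policy for the underlying stochastic shortest path problem.

Arief, Akarma and Irfan [1] formalize the issue through the *Dijkstra policy class*, the set of all policies induced by nonnegative weights. They prove that it contains an optimal policy if a reduced cost is nonnegative on every edge, and their learner DORA searches it. Their experiments suggest that the losses of determinization come from the weights and not from the class.

Their condition involves the optimal values of one instance. A robot keeps its actuator while maps and costs change, so we ask whether the actuator alone can guarantee that nothing is lost. The deciding property turns out to be the shape of the noise rather than its size. Arbitrarily small lateral slip can cause an arbitrarily large loss, yet adding a small chance of slipping *backward* removes the loss on every map.

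We make three contributions. First, we characterize the actuators for which the class is always lossless. Second, we show that every remaining actuator suffers both exponential loss and hardness of approximation. Third, we determine the cost ratio at which loss begins on grids, up to a factor $1+O(\varepsilon)$. For the lateral slip model of [1] we also determine the worst loss to that precision and prove NP-hardness on grids.

Section II places these results in the literature and Section III fixes the model. Section IV gives the results, Section V applies them, and Sections VI and VII discuss their scope. The two longer constructions are in the Appendix.

## II. Related Work

### A. Label Setting for Stochastic Problems

Vladimirsky [2] and Gaspard and Vladimirsky [3] give conditions on the problem data under which one label setting pass solves a stochastic problem. Sanada et al. [4] characterize the correctness of such a pass in a coalgebraic framework. These works concern computing values, whereas we study which policies a search can represent. On that question the closest result is the sufficient condition of [1]. Our criterion is necessary and sufficient across maps, and it covers instances with negative reduced costs.

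### B. Determinization and Restricted Policies

Little and Thiébaux [5] exhibit problems on which replanning performs badly. Pineda and Zilberstein [6] show that a well chosen determinization can repair some of them. Our lower bounds hold for all edge weights at once. Their seed is a familiar feature of the grid world of Russell and Norvig [7], where an optimal agent may drive into a wall and wait to slip. Encoding a truth assignment in a restricted stationary policy goes back to Littman [8].

### C. Inverse M-Matrices

A nonnegative matrix whose inverse has nonpositive off-diagonal entries is an inverse M-matrix. The links between these matrices, maximum principles and Markov resolvents are classical [9], [10], as is the path product inequality [11]. Lemmas 3 and 4 are forms of these facts, proved here for completeness. Our contribution is their role in navigation and the analysis of what happens when they fail.

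## III. Problem Formulation

A *map* has a set $\mathcal S$ of $n$ states, an additional absorbing goal $g$, a finite set $\mathcal A$ of directions, and a successor function $\sigma:\mathcal S\times\mathcal A\to\mathcal S\cup\{g\}$. A wall is a direction with $\sigma(s,b)=s$. A *cost field* assigns a cost $\ell(s,b)>0$ to each move. Its *contrast* is $\kappa=\ell_{\max}/\ell_{\min}$.

The *actuator* is a stochastic matrix $K$ on $\mathcal A$. Any direction $a$ may be commanded at $s$. A direction $b$ is then drawn with probability $K(a,b)$, and the robot pays $\ell(s,b)$ and moves to $\sigma(s,b)$. Terrain costs and bump costs both have this form.

**Assumption 1.** Every state has a path to $g$ under $\sigma$, and $\varepsilon:=\max_a(1-K(a,a))<1/2$.

This assumption holds throughout, and we put $\eta=\varepsilon/(1-2\varepsilon)$.

A map is *reversible* if each move between two states of $\mathcal S$ can be undone by one move. A *grid map* consists of free cells of $\mathbb Z^2$ with the four compass directions, where one or more goal cells are identified with $g$. It is reversible. An *alcove* is a cell with one free neighbor. *Lateral slip*, the actuator of [1], takes each perpendicular direction with probability $\varepsilon/2$.

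For a label vector $d$ with $d(g)=0$, let

$$Q_d(s,a)=\sum_b K(a,b)\big(\ell(s,b)+d(\sigma(s,b))\big).$$

Write $J^\pi$ for the expected total cost of a stationary policy, with no time limit. By [12], the optimal value $V^\star$ is the unique solution of $d(s)=\min_aQ_d(s,a)$, and a policy is optimal at all states exactly when it attains these minima. The reduced cost of [1] is $w^\star(s,a)=Q_{V^\star}(s,a)-V^\star(\sigma(s,a))$.

## IV. Method

### A. The Class and the Defect of an Actuator

**Definition 1.** The Dijkstra policy class $\Pi_\sigma$ consists of the policies that follow a shortest path tree into $g$ for some nonnegative edge weights [1]. It is *lossless* if it contains a policy optimal at all states. Its *loss* at a start state $s_0$ is $J_\Pi/V^\star(s_0)$, where $J_\Pi=\min_{\pi\in\Pi_\sigma}J^\pi(s_0)$.

We call $s\to\sigma(s,\pi(s))$ the *arrow* of $\pi$ at $s$. A *tree policy* is one whose arrows lead from every state to $g$.

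**Lemma 1 (Trees).** *$\Pi_\sigma$ is the set of tree policies.*

*Proof.* Every member is a tree policy. Given a tree policy, put weight $1$ on its arrows and $n+1$ on all other edges. Its arrows then form the unique shortest paths. ∎

Since $K(a,a)>0$, a tree policy reaches $g$ almost surely.

**Lemma 2 (The inverse).** *The matrix $K$ is invertible and the rows of $K^{-1}$ sum to one. Moreover:*

*(i) $|(K^{-1}y)_b-y_b|\le\eta$ for all $y\in[0,1]^{\mathcal A}$ and all $b$.*

*(ii) The off-diagonal entries in each row of $K^{-1}$ have a nonpositive sum.*

*Proof.* The matrix is strictly diagonally dominant and $K\mathbf 1=\mathbf 1$. For (i), let $z=K^{-1}y$ and $\omega=\max z-\min z$. Then $|z_b-y_b|\le\varepsilon\omega$, so $\omega\le1+2\varepsilon\omega$ and $\varepsilon\omega\le\eta$.

For (ii), let $u$ be column $a$ of $K^{-1}$ and let $b$ maximize $|u_b|$. Since $(Ku)_a=1$, we have $|u_b|\ge1$. Since $K(b,b)>1/2$, the number $(Ku)_b$ is nonzero and has the sign of $u_b$. Hence $b=a$ and $K^{-1}(a,a)\ge1$. ∎

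**Definition 2.** The *defect* of the actuator is

$$\gamma=\max_a\sum_{b\ne a}\big(K^{-1}(a,b)\big)^+ .$$

Thus $\gamma=0$ exactly when $K$ is an inverse M-matrix.

**Lemma 3 (Maximum principle).** *Let $x\in\mathbb R^{\mathcal A}$ and $y=Kx$. If $a$ minimizes $y$, then $x_a\le y_a+\gamma(\max x-y_a)$.*

*Proof.* The unit row sums give

$$x_a-y_a=\sum_{b\ne a}K^{-1}(a,b)(y_b-y_a),$$

and $0\le y_b-y_a\le\max x-y_a$. ∎

### B. The Dichotomy

When $\gamma=0$, Lemma 3 says that noise never helps the best command. This has consequences for the inner loop of DORA as well as for the class. With exact data, that loop forms the clipped weights

$$w_d(s,a)=\big(Q_d(s,a)-d(\sigma(s,a))\big)^+$$

and moves $d$ toward their shortest path distances.

**Proposition 1 (Lossless actuators).** *Suppose $\gamma=0$. On every map and for every cost field:*

*(a) Each optimal command satisfies $w^\star(s,a)\ge\ell(s,a)$, and every optimal policy belongs to $\Pi_\sigma$.*

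*(b) The only fixed point of the inner loop is $V^\star$, and there the search returns an optimal policy.*

*Proof.* Apply Lemma 3 to $x_b=\ell(s,b)+d(\sigma(s,b))$. For any $d$, each minimizer $a$ of $Q_d(s,\cdot)$ satisfies

$$Q_d(s,a)\ge\ell(s,a)+d(\sigma(s,a)).\tag{1}$$

Take $d=V^\star$. Then (1) is the stated bound, and it shows that $V^\star$ strictly decreases along optimal arrows. These arrows cannot cycle, which proves (a).

For (b), note that $w_d(s,a)+d(\sigma(s,a))=\max\{Q_d(s,a),d(\sigma(s,a))\}$. By (1),

$$\min_a\{w_d(s,a)+d(\sigma(s,a))\}=\min_aQ_d(s,a),\tag{2}$$

and the two sides have the same minimizers. At a fixed point the left side equals $d(s)$, so $d=V^\star$.

Conversely, for $d=V^\star$, equation (2) gives $w_d(s,a)\ge V^\star(s)-V^\star(\sigma(s,a))$, with equality exactly at optimal commands. Telescoping as in [1], every path from $s$ to $g$ weighs at least $V^\star(s)$. By (a), optimal arrows attain this weight. So the distances equal $V^\star$, and shortest paths use only optimal commands. ∎

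Any positive defect, however small, reverses the picture.

**Proposition 2 (Lossy actuators).** *Fix $K$ with $\gamma>0$.*

*(a) There are maps with arbitrarily large $n$ on which the loss is $2^{\Omega(n)}$.*

*(b) If $K$ is rational, then for every $\delta>0$ it is NP-hard to approximate $J_\Pi$ within a factor $2^{n^{1-\delta}}$.*

*(c) If $K$ is rational and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial time learner that executes only members of $\Pi_\sigma$ guarantees expected regret $\mathrm{poly}(n,\kappa)\,\ell_{\max}T^{1-\delta}$ against the best member over $T$ episodes, for any $\delta>0$.*

*All three statements hold even if all moves cost one except those from a single state.*

The proof is in the Appendix. It builds two states that each prefer to point at the other. A tree can grant only one of the two preferences, and this choice serves as a Boolean variable.

When $\gamma=0$, by contrast, $J_\Pi=V^\star(s_0)$ is computable by linear programming. One sign test on $K^{-1}$ therefore decides both expressiveness and complexity.

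### C. Bounded Contrast

On reversible maps the size of the defect determines how much contrast the class tolerates. Put $\Gamma=2(1+\eta)\gamma$.

**Proposition 3 (Critical contrast).**

*(a) On a reversible map, the class is lossless whenever $\Gamma\kappa<1$. If $\Gamma<1$, the loss is at most $\max\{1,\Gamma\kappa\}$ for every $\kappa$.*

*(b) Let $K$ be any actuator on the four compass directions with $\gamma>0$ and $\varepsilon\le1/7$. For each $\kappa>(1+\eta)^2/\Gamma$, there is a grid instance with four free cells, contrast at most $\kappa$, and loss greater than one.*

*Proof.* (a) Let $t=\sigma(s,b)$. By reversibility, $t$ is at most one move from the set $\{s,g\}$. Steer from $t$ along paths with the fewest moves to this set. The distance falls by one with probability at least $1-\varepsilon$, and otherwise rises by at most one. The expected arrival time is thus at most $1/(1-2\varepsilon)=1+2\eta$. It follows that

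$$x_b:=\ell(s,b)+V^\star(t)\le V^\star(s)+2(1+\eta)\ell_{\max}.$$

For an optimal command $a$, Lemma 3 now gives

$$V^\star(s)-V^\star(\sigma(s,a))\ge\ell(s,a)-\Gamma\ell_{\max}.$$

If $\Gamma\kappa<1$ the right side is positive, so optimal policies are tree policies.

For general $\kappa$, take $f\in(\Gamma\ell_{\max},\ell_{\max}]$ and raise the costs to $\ell'=\max\{\ell,f\}$. An optimal policy for $\ell'$ is a tree policy by the case just proved. Since $\ell\le\ell'\le\max\{1,f/\ell_{\min}\}\,\ell$, its true cost is at most $\max\{1,f/\ell_{\min}\}V^\star$. Let $f$ decrease to $\Gamma\ell_{\max}$.

(b) Let row $a$ attain the defect. Let $B=\{b\ne a:K^{-1}(a,b)>0\}$, and let $C$ contain the remaining directions other than $a$. By Lemma 2(ii), $C$ is nonempty. Define $y$ to be $0$ at $a$, $1$ on $B$, and a small $\tau>0$ on $C$. Put $z=K^{-1}y$ and $v=2\eta$. Surround the start cell $s$ as follows.

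- Direction $a$ is a wall, with cost $z_a$.
- Each $b\in C$ leads to a goal cell, with cost $v+z_b$.
- Each $b\in B$ leads to an alcove. Entering it and every move from it cost $\ell_b=z_b/(1+1/K(\bar b,\bar b))$, where $\bar b$ is opposite to $b$.

At $\tau=0$, Lemma 2(i) shows that the wall costs $\gamma\le\eta$, the goal moves cost between $\eta$ and $3\eta$, and $\ell_b\in[(1-\eta)/3,(1+\eta)/2]$. As $\eta\le1/5$, all costs lie in $[\gamma,(1+\eta)/2]$. The ratio of these endpoints is $(1+\eta)^2/\Gamma$. For small $\tau$ the costs are therefore positive and their contrast is at most $\kappa$.

Give $s$ the value $v$ and alcove $b$ the value $v+\ell_b/K(\bar b,\bar b)$. The Bellman equation holds in each alcove, with best command $\bar b$. At $s$ the vector of action values is $K(v\mathbf 1+z)=v\mathbf 1+y$. Its minimum is $v$, attained only at $a$. So these values are $V^\star$, and the only optimal command at $s$ points into the wall. ∎

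The proof of (a) is also an algorithm: put a floor under the costs and solve the resulting stochastic problem. For lateral slip its guarantee is nearly the best possible.

**Proposition 4 (Lateral slip on grids).**

*(a) For $0<\varepsilon<1/3$, the supremum $L$ of the loss over grid instances of contrast at most $\kappa$ satisfies*

$$\max\{1,\varepsilon^2\kappa\}\le L\le\max\Big\{1,\frac{\varepsilon^2\kappa}{(1-2\varepsilon)^2}\Big\}.$$

*(b) For each rational $\varepsilon\in(0,1/2)$, computing $J_\Pi$ on grid maps is NP-hard.*

*Proof.* For later use, consider an actuator that slips to each side with probability $\lambda/2$ and backward with probability $\beta$. It is circulant, with eigenvalues $1$, $1-2\lambda$, and $1-\lambda-2\beta$ twice. By Fourier inversion, the lateral and backward entries of $K^{-1}$ are respectively

$$\frac14\Big(1-\frac1{1-2\lambda}\Big),\qquad\frac14\Big(1-\frac2{1-\lambda-2\beta}+\frac1{1-2\lambda}\Big).\tag{3}$$

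With $\lambda=\varepsilon$ and $\beta=0$ we obtain $\gamma=\varepsilon^2/(2(1-\varepsilon)(1-2\varepsilon))$, so $\Gamma=\eta^2<1$. Proposition 3(a) gives the upper bound.

For the lower bound, let $s_0$ have a wall to the north and goal cells to the east and west, all at cost one. Put an alcove to the south, where entering and every move from it cost $\kappa$. Always commanding north costs $1/\varepsilon$. A tree policy must command east or west. Its first step enters the alcove with probability $\varepsilon/2$, and it then pays at least $2\kappa$. The loss is at least $\varepsilon^2\kappa$.

Part (b) is proved in the Appendix. ∎

## V. Examples

### A. Losslessness of Common Noise Models

Zero defect means that the command is corrupted by a geometrically distributed number of successive faults.

**Lemma 4 (Resolvent form).** *The defect is zero if and only if $K=\sum_{j\ge0}\theta(1-\theta)^jR^j$ for a stochastic matrix $R$ and some $\theta\in(0,1)$. In that case, for all $a,b,c$,*

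$$K(a,b)K(b,c)\le K(a,c)K(b,b).\tag{4}$$

*Proof.* The series has inverse $(I-(1-\theta)R)/\theta$, so its defect is zero. Conversely, if $\gamma=0$, then $R=(I-\theta K^{-1})/(1-\theta)$ is stochastic for small $\theta$. For (4), run the chain $R$ from $a$ until the geometric time, and let $u$ be the probability that it visits $b$. Lack of memory gives $K(a,b)=uK(b,b)$ and $K(a,c)\ge uK(b,c)$. ∎

Subject to Assumption 1, the usual models are classified as follows.

*Random replacement is lossless.* Suppose that with some fixed probability the command is replaced by a draw from a fixed distribution. Take every row of $R$ to be that distribution.

*Laplace heading error is lossless.* On a ring of headings, take $R$ to be the simple random walk. The error then has the wrapped two-sided geometric law.

*Von Mises heading error is lossy.* On $|\mathcal A|\ge5$ headings, let $K(a,b)\propto\exp(k\cos((a-b)\varphi))$ with $\varphi=2\pi/|\mathcal A|$ and $k>0$. Three consecutive headings violate (4), because $2\cos\varphi>2\cos^2\varphi=1+\cos2\varphi$.

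*Backward slip repairs lateral slip.* By (3), the defect vanishes exactly when

$$\beta\ge\frac{\lambda^2}{2(1-\lambda)}.$$

With ten percent lateral slip, a backward slip of $0.56$ percent suffices.

### B. The Warehouse Parameters

The warehouse of [1] has lateral slip $\varepsilon=0.1$. Proposition 3 places its critical contrast between $64$ and $81$. Terrain costs in $[0.25,2.2]$ and a bump cost of $1.5$ give $\kappa\le14.8$. With these costs charged per move and no picking zone, the class is lossless for every shelf layout and terrain field, for all $\varepsilon\le0.17$.

The reduced cost condition can fail much earlier. Let a cell have three goal neighbors and one alcove $t$. Let its own moves cost one and the moves from $t$ cost $\kappa$. The command toward $t$ has reduced cost $1-\varepsilon V^\star(t)<1-\varepsilon\kappa$. The condition thus fails at contrast $1/\varepsilon$, while loss begins only near $1/\varepsilon^2$.

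## VI. Discussion

### A. Consequences for Learning

A square root regret bound against the best member of $\Pi_\sigma$ is stated informally in [1]. Proposition 2(c) shows that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner confined to the class has such a bound on all maps under lateral slip. The bound proved in the appendix of [1] assumes exactness and is unaffected.

### B. Contacts and Calibration

Proposition 1(a) survives contacts. Suppose a move into $t$ ends the episode with probability $q$, at a penalty $c_{\rm de}\ge\max V^\star$. Its outcome value is $x_b=\ell(s,b)+(1-q)V^\star(t)+qc_{\rm de}$, which is at least $\ell(s,b)+V^\star(t)$. Lemma 3 then yields (1) for $d=V^\star$ as before.

Zero defect also makes it safe to overestimate the noise. Run an optimal policy for $K$ on a better actuator $(1-t)K+tI$, with $t\in[0,1]$. By (1), its one step backup of $V^\star$ is at most $V^\star$, so its cost is at most $V^\star$. When $\gamma>0$, an optimal policy can have a cycle of arrows, which a perfect actuator would follow forever.

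### C. Limitations

The positive results attach costs to realized moves. They do not cover arbitrary charges on commands or moving agents in the state. Proposition 1 identifies the fixed point of DORA but does not prove convergence to it. Proposition 2 uses directed maps. On grids we prove unbounded loss and hardness only for lateral slip, and our grid constructions use several goal cells.

## VII. Conclusion

Under Assumption 1, the Dijkstra policy class is lossless on all maps exactly when the actuator is an inverse M-matrix. Otherwise it can be exponentially suboptimal and is hard to search. On grids, the positive off-diagonal part of $K^{-1}$ fixes the contrast at which loss begins. Whether every positive defect gives unbounded loss on grids remains open.

## References

[1] M. Arief, A. Akarma, and A. A. A. Irfan, "Dijkstra as an oracle for online stochastic shortest path navigation with provable guarantees," arXiv:2608.17703, 2026.

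[2] A. Vladimirsky, "Label-setting methods for multimode stochastic shortest path problems on graphs," *Math. Oper. Res.*, 2008.

[3] M. E. Gaspard and A. Vladimirsky, "Monotone causality in opportunistically stochastic shortest path problems," arXiv:2310.14121, 2023.

[4] T. Sanada, Y. Montacute, K. Phalakarn, and I. Hasuo, "A coalgebraic Dijkstra algorithm," arXiv:2605.22149, 2026.

[5] I. Little and S. Thiébaux, "Probabilistic planning vs. replanning," *ICAPS Workshop on the International Planning Competition*, 2007.

[6] L. Pineda and S. Zilberstein, "Generalizing the role of determinization in probabilistic planning," arXiv:1705.07381, 2017.

[7] S. Russell and P. Norvig, *Artificial Intelligence: A Modern Approach*, 3rd ed., ch. 17, 2010.

[8] M. L. Littman, "Memoryless policies: Theoretical limitations and practical results," *Simulation of Adaptive Behavior*, 1994.

[9] G. Choquet and J. Deny, "Modèles finis en théorie du potentiel," *J. Analyse Math.*, 1956.

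[10] C. Dellacherie, S. Martínez, and J. San Martín, *Inverse M-Matrices and Ultrametric Matrices*, Springer, 2014.

[11] R. A. Willoughby, "The inverse M-matrix problem," *Linear Algebra Appl.*, 1977.

[12] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, 1991.

[13] M. R. Fellows, J. Kratochvíl, M. Middendorf, and F. Pfeiffer, "The complexity of induced minors and related problems," *Algorithmica*, 1995.

[14] R. Tamassia, "On embedding a graph in the grid with the minimum number of bends," *SIAM J. Comput.*, 1987.

## Appendix: Formal Statements and Proofs

### A. A Switch for Every Lossy Actuator

Fix a row $a$ of $K^{-1}$ with a positive off-diagonal entry, and let $p=K(a,a)$. Then $p<1$, since otherwise row $a$ of both $K$ and $K^{-1}$ would be the $a$-th unit vector. Also $K(b,a)<1/2<p$ for $b\ne a$. Constants below may depend on $K$.

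A *module* is a map without costs and with two exits, $g$ and $h$. A tree policy of a module is one whose arrows lead from every state to an exit. Under a policy that exits almost surely, the *risk* $r(u)$ is the probability of exiting at $h$ from $u$.

A *fork* $F(u,v)$ is a new state at which direction $a$ leads to $u$ and all other directions lead to $v$. Command $a$ gives it risk $pr(u)+(1-p)r(v)$. No command moves to $u$ with probability above $p$. Hence, under any command,

$$r(u)\ge\alpha,\quad r(v)\ge\alpha'\ge\alpha\quad\Longrightarrow\quad r(F(u,v))\ge p\alpha+(1-p)\alpha'.\tag{5}$$

Let $X$ be the smallest set that contains $0$ and $1$ and contains $p\alpha+(1-p)\alpha'$ whenever it contains $\alpha\le\alpha'$. It is dense in $[0,1]$, since subdividing every gap shrinks the largest gap by the factor $p$. By (5) and induction, each $t\in X$ is realized by a state in a finite acyclic network of forks. That state has risk at least $t$ under every policy, and exactly $t$ when all forks command $a$.

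**Lemma 5 (Switch).** *There are a module with states $s,\bar s$ and constants $0<\xi<r_-<r_+\le2r_-$ with the following properties.*

*(i) Commanding $a$ everywhere gives both states risk $\xi$.*

*(ii) Under a tree policy, at most one of the two states commands $a$. Both have risk at least $r_-$, and a state that does not command $a$ has risk at least $r_+$.*

*(iii) For each of the two states, some tree policy gives it risk $r_-$.*

*Proof.* By Lemma 2(ii), row $a$ of $K^{-1}$ has off-diagonal entries of both signs. So there is a vector $y$ with $y_a=0$, all other entries positive, and $(K^{-1}y)_a=0$. Scaling and translating $K^{-1}y$ gives $x\in(0,1)^{\mathcal A}$ with

$$x_a=(Kx)_a<(Kx)_b\qquad\text{for all }b\ne a.\tag{6}$$

The equality expresses $x_a$ as a weighted average of the other entries, and the inequalities are strict. We may therefore perturb $x$ so that (6) still holds and $x_b\in X$ for all $b\ne a$.

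Let direction $a$ lead from each of $s,\bar s$ to the other. Let each direction $b\ne a$ lead to a fork network realizing $x_b$. Put

$$\xi=x_a,\qquad\Delta_b=(Kx)_b-\xi,\qquad\Delta=\min_{b\ne a}\frac{\Delta_b}{1-pK(b,a)}>0,$$

and set $r_-=\xi+p\Delta$ and $r_+=\xi+\Delta$. Since $p>1/2$, we have $r_+\le2r_-$. Statement (i) follows from the equality in (6).

Write $e=r-\xi$. If $s$ commands $b$, then

$$e(s)\ge\Delta_b+K(b,a)\,e(\bar s),\tag{7}$$

with equality when all forks command $a$. The same holds with the two states exchanged. They cannot both command $a$ in a tree policy, because their arrows would form a cycle.

Suppose $\bar s$ commands $a$ and $s$ commands $b\ne a$. Then $e(\bar s)\ge pe(s)$, so (7) gives $e(s)\ge\Delta$ and hence $e(\bar s)\ge p\Delta$. Both bounds are attained when $b$ attains $\Delta$ and all forks command $a$. This proves (iii).

Suppose neither commands $a$. Apply (7) to the state with the smaller $e$. It gives $e\ge\Delta_b/(1-K(b,a))\ge\Delta$, which completes (ii). ∎

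### B. Proof of Proposition 2

*Chaining.* Take $k$ copies of a module with a designated entrance. Identify the exit $h$ of each copy with the entrance of the next. Let the last $h$ be a state whose moves all lead to $g$ at cost $M$. All other moves cost one, and $s_0$ is the first entrance. A policy is a tree policy exactly when it is one on every copy. Its cost is

$$M\prod_{i=1}^k r(\text{entrance of copy }i)+\mathbb E[\text{number of unit cost moves}],\tag{8}$$

where each risk is computed within its own copy.

*Part (a).* Chain $k$ switches with entrance $s$ and take $M=\xi^{-k}$. By Lemma 5, commanding $a$ everywhere costs $O(k)$, while each tree policy costs at least $(r_-/\xi)^k$. Here $n=\Theta(k)$.

*Part (b).* Take a 3SAT formula with $m=2^D$ clauses, repeating clauses if necessary. We build a module in three layers.

First, each variable receives a switch, whose two states represent its two literals.

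Second, a *selector* between states $u$ and $v$ is a path of $2N-1$ new states joining them, entered at its middle. Direction $a$ moves toward $u$ and all other directions move toward $v$. Its risk is a convex combination of $r(u)$ and $r(v)$. By gambler's ruin, pointing all arrows toward one end reaches that end except with probability at most $(\varepsilon/(1-\varepsilon))^N$. Two nested selectors connect an entrance $C_j$ to the three literals of clause $j$. Choose $N=O(\log m)$ so that

$$2\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^N\le\zeta:=\frac{r_+-r_-}{2m^2}.$$

Third, join the $C_j$ in a complete binary tree, in which the parent of $u$ and $v$ is $F(F(g,u),v)$. The root is the entrance of the module. When these forks command $a$, the parent has risk $p(1-p)r(u)+(1-p)r(v)$. The root then has risk $\sum_j\omega_jr(C_j)$, where

$$\sum_j\omega_j=W:=(1-p^2)^D,\qquad\omega_j\ge\Big(\frac p{1+p}\Big)^DW\ge\frac W{m^2}.$$

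Under arbitrary commands, bounds $r(C_j)\ge t_j$ with $t_j\in[r_-,r_+]$ imply that the root has risk at least $\sum_j\omega_jt_j$. To see this, induct up the tree. The bounds $\alpha,\alpha'$ at two siblings are within a factor two of each other, because $r_+\le2r_-$. So $(1-p)\alpha\le\alpha'$, and (5) applies to both forks.

If the formula is satisfiable, give each true literal risk $r_-$ and steer each clause to a true literal. This tree policy has root risk at most $\mu_0=W(r_-+\zeta)$.

If it is unsatisfiable, consider any tree policy. No two complementary literals both command $a$, so some clause has no literal that commands $a$. That clause has risk at least $r_+$ and every other clause has risk at least $r_-$. The root risk is thus at least $\mu_1=W(r_-+2\zeta)$. Note that $\mu_1/\mu_0=1+\Omega(m^{-2})$.

Every tree policy leaves the module in $O(\log m)$ expected steps. This is clear for the forks and switches. In a selector no two neighbors point at each other, so all arrows point away from one cut. The distance from that cut has drift at least $1-2\varepsilon$, which gives $O(N)$ steps.

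Now chain $k$ copies. The last term of (8) is at most $cn$ for a constant $c$. Take $M=\lceil cn\mu_0^{-k}\rceil$, which has polynomially many bits. Then $J_\Pi\le2M\mu_0^k$ in the satisfiable case and $J_\Pi\ge M\mu_1^k$ otherwise. With $k=m^t$, the ratio of these bounds is $\exp(\Omega(m^{t-2}))$, and $n\le m^{t+2}$ for large $m$. A constant $t$ with $t-2>(t+2)(1-\delta)$ proves (b).

*Part (c).* Take $k=1$. Since $\mu_1-\mu_0\ge m^{-O(1)}$, a polynomially large $M$ ensures that $J_\Pi\le M\mu_1-1$ in the satisfiable case. Simulate the learner for a polynomial number $T$ of episodes, chosen so that its regret bound is at most $T/4$. Episodes have logarithmic expected length, and each executed policy can be evaluated exactly by solving a linear system.

If the formula is satisfiable, Markov's inequality shows that with probability at least $3/4$ some executed policy costs less than $M\mu_1$. If it is not, no member does. Truncating overlong simulations gives an RP algorithm for 3SAT. ∎

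### C. Proof of Proposition 4(b)

We use two published results.

- Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable, whose incidence graph stays planar when consecutive clauses are joined by edges [13].
- A plane graph of maximum degree four has an orthogonal grid drawing of polynomial size with the same embedding, computable in polynomial time [14].

*The graph.* Given such a formula with $m$ clauses, we build a plane directed graph whose arcs attach to prescribed sides of its vertices. A *choice* has two outgoing arcs on opposite sides. A *leak* has two outgoing arcs on adjacent sides. A *merge* has one outgoing arc.

Each variable becomes two literal vertices. Up to rotation, each has an outgoing arc on the north that leads to the other, an outgoing arc on the east that leads to its own goal cell, an alcove on the south, and its incoming arc on the west. An occurrence of a literal joins that incoming arc at a merge. Planarity is preserved, because among at most three occurrences those of equal sign are cyclically consecutive.

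A main route runs from $s_0$ through the clauses in order, and ends at a literal of one extra variable. At each clause the occurrences lie to the left or right of this route. If both sides are used, a choice selects a side and the two branches merge afterward. On each used side the route passes a leak. The second arc of the leak leads, through further choices if needed, to the occurrences on that side.

*The grid.* Attach temporary pendant edges at all unused sides and alcoves. The embedding then fixes the sides of each vertex up to rotation, under which lateral slip is invariant. Draw the graph, delete these edges, enlarge the drawing by a factor three, and add the alcove cells. Each arc becomes a corridor one cell wide whose first cell is not a bend. The backward move from this first cell costs $M'$. Entering an alcove costs $M$. All other moves cost one.

*Forward policies.* Call a tree policy *forward* if it pays $M'$ with probability zero from $s_0$. Under such a policy every reachable corridor cell points along its arc. Otherwise, since tree arrows neither hit walls nor point at each other, the arrows would run back through the move of cost $M'$. Every reachable vertex therefore commands an outgoing arc, and a slip into an incoming corridor returns to the vertex almost surely.

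Put $q=\varepsilon/(2-\varepsilon)$. A choice is always left by its commanded arc. A leak is left by its commanded arc with probability $1-q$ and by the other with probability $q<1/2$.

Let $\nu(s)$ be the expected number of alcove entries from a reachable literal vertex $s$, and let $\bar s$ be its partner, which is also reachable. Then

$$\nu(s)=\begin{cases}(1-q)\,\nu(\bar s)&\text{if }s\text{ commands north},\\ q\,(1+\nu(\bar s))&\text{if }s\text{ commands east}.\end{cases}$$

The two cannot both command north. If exactly one does, the other has $\nu_+=q/(1-q+q^2)$ and it has $\nu_-=(1-q)\nu_+$. If neither does, both have $q/(1-q)>\nu_+$.

*The gap.* A tree policy follows its arrows all the way to $g$ with probability at least $2^{-n}$, so it takes at most $n2^n$ expected steps.

If the formula is satisfiable, let true literals command north and false literals command east. Steer each clause to a true literal, and make the final literal of the main route true. This is a forward policy of cost at most $\Theta=M\nu_-+n2^n$.

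If the formula is unsatisfiable, then under any forward policy some clause has no reachable literal that commands north. The robot leaves the main route at that clause with probability at least $q^m$, and it reaches some literal vertex almost surely. Its cost is thus at least $M\nu_-+Mq^m(\nu_+-\nu_-)$. A tree policy that is not forward costs at least $M'(\varepsilon/2)^n$.

Choose $M$, and then $M'$, so that both lower bounds exceed $\Theta$. Polynomially many bits suffice. The formula is then satisfiable exactly when $J_\Pi\le\Theta$. ∎
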